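# Unavoidable recurring activity in temporal networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Kostakis, Tatti and Gionis summarize a temporal network by cutting its timeline into $k$ sessions and matching the edges of each session to one of $h$ summary graphs. We ask how much recurrence this model finds in every network, whatever process produced it. For $n$ time points and $m$ distinct edges, the known guarantee is a score of $km/2$. We show that the true worst case is a staircase. Let $r=k/h$, let $L\ge2$ be fixed, and suppose that $r^{L-2}\ll n/k\ll r^{L-1}$ and $m\gg\log n$. If session lengths are unrestricted, the largest optimal score is $(1/L+o(1))km$, and a linear-time algorithm achieves this bound. For $h\ge2$ we also find the asymptotic value under every limit on session length. Next, for unrestricted sessions, $3\le h\le m+1$ and large $k$, we show that the time span that forces a score of zero is $h^m k^{(m-1)/(h-2)}$, up to a factor of $2^{O(m)}$. Finally, assume that the optimum of Densest $k$-Subgraph cannot be estimated within any constant factor in randomized polynomial time. Then, for $L\ge8$, no polynomial-time algorithm improves the constant $1/L$, even on networks that have a summary of score zero.

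**Keywords** Temporal networks · Summarization · Segmentation · Ramsey theory · Hardness of approximation

## 1 Introduction

Suppose that an analyst reports that a team's passing over a season follows a handful of recurring patterns, with few exceptions. Before acting on the report, a coach may want to know whether the same could have been said of any team. The analyst was free to choose where each phase of play begins and ends, and a long season offers many choices.

We study this question in the model of Kostakis et al. (2017). A temporal network has $n$ time points and $m$ distinct edges. Its timeline is cut into $k$ sessions, and each session is represented by the union of its edges. The score counts the disagreements between these unions and the nearest of $h$ summary graphs. Kostakis et al. observe that a score of $km/2$ is always achievable. They limit the length of a session in order to exclude degenerate solutions, and they plot how many summaries describe a handball game without error. We ask for the worst case of these quantities: *how well can every temporal network be summarized?*

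The answer comes from the use of unions. If a long interval has hardly more edges than its parts, then the parts resemble each other. Otherwise the parts are noticeably sparser than the whole, and this can happen at only a few successive time scales.

Our contributions are as follows.

- We determine the worst-case score when $m\gg\log n$ and $n/k$ lies well between two consecutive powers of $k/h$. Without a length limit, it takes the values $km/2,\ km/3,\ km/4,\ldots$ asymptotically. With one summary, for example, it is $(1+o(1))km/\lceil\log_k n\rceil$ when $k\to\infty$ and $\log_k n$ tends to a non-integer constant greater than one.
- For $h\ge2$ we determine the effect of the length limit. On the step with score $km/L$, the limit has no asymptotic effect unless it is below $L$ times the average session length. An algorithm that is linear-time for fixed $L$ attains these bounds.
- For unrestricted sessions and $3\le h\le m+1$, we find the time span that forces a perfect summary. The exponent of $k$ is exact, and for large $k$ the bounds agree within a factor of $2^{O(m)}$.
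- Assuming that Densest $k$-Subgraph is hard to approximate within every constant, we show that for $L\ge8$ the guarantee $km/L$ is the best possible in polynomial time. This holds even if a perfect summary exists and the algorithm may use a constant factor more summaries.

Section 2 defines the problems and states the results, and Sect. 3 reviews earlier work. Section 4 gives the algorithm, and Sect. 5 constructs networks on which it cannot be improved. Section 6 treats perfect summaries, and Sect. 7 concludes. The hardness proof is in the Appendix.

## 2 Preliminaries and problem definition

### 2.1 Notation

Fix a set $U$ of $m$ possible edges. A *temporal network* $H$ is a sequence $E_1,\ldots,E_n$ of subsets of $U$, some of which may be empty. Vertices play no role, so we identify a graph with its edge set. We write $\ell=\sum_t|E_t|$.

The *projection* of an interval $I$ of time points is $\pi(I)=\bigcup_{t\in I}E_t$, and its *density* is $|\pi(I)|/m$. The distance $d(A,B)$ between two graphs is the size of their symmetric difference.

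A *$k$-segmentation* partitions the timeline into $k$ nonempty intervals, called *sessions*. It is *even* if their lengths differ by at most one. Given *summaries* $C_1,\ldots,C_h$, a session $I$ *costs* $\min_i d(\pi(I),C_i)$. The *score* is the total cost of the sessions.

### 2.2 Problem definition

The Temp-Net-Summ problem of Kostakis et al. (2017) asks for the minimum score $p(H,k,h,R)$ over all choices of $h$ summaries and all $k$-segmentations whose sessions have length at most $R$. We assume that $h\le k\le n\le kR$, and we omit $R$ when $R=n$. A solution with score zero is *perfect*.

**Problem 1** (Worst score) Determine $P(n,m,k,h,R)=\max_H p(H,k,h,R)$, where $H$ ranges over the networks on $U$ with $n$ time points.

**Problem 2** (Perfect threshold) Determine the least $N=N(m,k,h)\ge k$ such that $p(H,k,h)=0$ for every network on $U$ with at least $N$ time points.

Two ratios govern Problem 1:

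$$r=\frac kh,\qquad \theta=\frac{n}{kR}.$$

The first is the number of sessions per summary. The second is the fraction of the sessions that are needed just to cover the timeline. For an integer $L\ge2$, we say that the parameters are *on step $L$ with margin $K$* if

$$K r^{L-2}\le \frac nk\le \frac{r^{L-1}}K\qquad\text{and}\qquad m\ge K\ln n .$$

This implies that $r\ge K^2$.

### 2.3 Insights into the problem

Every session costs at most $m$. For any segmentation, one of the summaries $\emptyset$ and $U$ gives a score of at most $km/2$. Our first result says what replaces the constant $1/2$. Define

$$\sigma(L,\theta)=\max\left\{\frac1L,\ \frac\theta2+\frac{1-\theta}{2(L-1)}\right\}.$$

**Proposition 1** *For every integer $L\ge2$ and every $\epsilon>0$ there is a $K$ with the following property. If the parameters are on step $L$ with margin $K$, and either $h\ge2$ or $\theta\le1/K$, then*

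$$\left|\frac{P(n,m,k,h,R)}{km}-\sigma(L,\theta)\right|\le\epsilon .$$

The proof occupies Sects. 4 and 5. The case $R=n$ is covered for every $h$, since then $\theta=1/k\le1/K$. Table 1 shows the first steps.

**Table 1** Worst-case score divided by $km$

| $L$ | Average session length | $\theta\le1/L$ | $\theta>1/L$ and $h\ge2$ |
|---|---|---|---|
| 2 | $1\ll n/k\ll r$ | $1/2$ | $1/2$ |
| 3 | $r\ll n/k\ll r^2$ | $1/3$ | $(1+\theta)/4$ |
| 4 | $r^2\ll n/k\ll r^3$ | $1/4$ | $(1+2\theta)/6$ |

For $h=1$, the third column requires $\theta\to0$.

We turn to Problem 2. Two summaries do not force a perfect solution: for $k\ge3$, the network $\{e\},\emptyset,\ldots,\emptyset,\{e'\}$ needs three, however long it is. From three summaries on, the threshold is finite.

**Proposition 2** *Let $m\ge2$ and $3\le h\le m+1$. For every $k\ge h$,*

$$N(m,k,h)\le 6^{m+1}(h+1)^m\,k^{(m-1)/(h-2)} .$$

*For all $k$ that are sufficiently large in terms of $m$,*

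$$N(m,k,h)\ge (h/50)^{m-1}\,k^{(m-1)/(h-2)} .$$

The proof is in Sect. 6. Since $N\ge k$ and $N$ does not increase with $h$, the threshold is linear in $k$ for fixed $m$ and all $h\ge m+1$.

One might hope to beat Proposition 1 efficiently on networks that have strong recurring structure. Our last result limits this hope. To keep two graphs apart, we call the edges in the next problem *links*.

**Problem 3** (Gap-DkS$_\gamma$) We are given a graph with $\nu$ vertices, and integers $2\le\kappa\le\nu$ and $\tau\ge1$. Distinguish the case in which some $\kappa$ vertices induce at least $\tau$ links from the case in which every $\kappa$ vertices induce at most $\gamma\tau$ links.

**Proposition 3** *Assume that, for every constant $\gamma>0$, Gap-DkS$_\gamma$ has no randomized polynomial-time algorithm. Fix integers $L\ge2$ and $\lambda\ge1$, and constants $K\ge1$ and $0<\epsilon<\min\{1/L,1/8\}$. Then no randomized polynomial-time algorithm distinguishes*

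$$p(H,k,h)=0\qquad\text{from}\qquad p(H,k,\lambda h)>\bigl(\min\{1/L,\,1/8\}-\epsilon\bigr)km,$$

*even when $n,m,k,h$ are on step $L$ with margin $K$.*

The proof is in the Appendix. Under this assumption, the constant $1/L$ achieved in Sect. 4 is optimal for $L\ge8$. Moreover, Temp-Net-Summ has no polynomial-time approximation with any finite ratio, even with $\lambda h$ summaries.

## 3 Related work

*Recurrent segmentation* Gionis and Mannila (2003) introduced segmentation with $k$ segments and $h$ recurring sources. Kostakis et al. (2017) brought it to temporal networks. They proved NP-hardness and the bound $km/2$, and gave a 2-approximation whose running time has $h$ in the exponent. Later work segments temporal networks by dense subgraphs (Rozenshtein et al. 2020) or by recurring block models (Wickrama Arachchi and Tatti 2024). We know of no earlier improvement of the bound $km/2$, and of no earlier study of Problem 1.

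*Ramsey theory of words* The closest result to Proposition 2 is Jecker's (2021) Ramsey theorem for finite monoids. For subsets of $U$ under union, it shows that the least time span forcing $k$ consecutive intervals with equal projections lies between $k^{m+1}$ and $(2^{4m}k)^{m+1}$. Adding a prefix and a suffix gives a perfect solution with three summaries. Proposition 2 gives the correct exponent for three summaries, which is $m-1$, and the trade-off for larger $h$. Our lower bound is a branching version of Jecker's nested words. The tree in our upper bound is in the spirit of factorization forests (Simon 1990).

*Repetition at some scale* Bounded sequences are nearly repetitive at some time scale. This idea underlies the regularity lemma for words (Axenovich et al. 2013), the local repetition lemma (Feige et al. 2014), and selective prediction (Qiao and Valiant 2019). The last two papers also use random processes on trees for lower bounds. We borrow both ideas. Those results concern averages within a window, whereas ours concern unions, summaries shared across the whole timeline, and sharp constants. Lemma 2 uses the known device of replacing a cluster by a small sample (Alon and Sudakov 1999; Li et al. 2002).

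*Dense subgraphs* Manurangsi (2026, Theorem 1) assumes that 3SAT on $N$ variables cannot be solved in time $O(2^{N^{1-c}})$ for any $c>0$. He shows that, for every $0<\epsilon<1$, no polynomial-time algorithm then distinguishes graphs with a $\kappa$-clique from graphs whose $\kappa$-vertex subgraphs all have density at most $2^{-(\log\nu)^{1-\epsilon}}$. His reduction is deterministic, so the randomized form of his hypothesis implies the assumption of Proposition 3. Our reduction decodes a summary through its large Fourier coefficients, a standard technique (Håstad 2001).

## 4 Algorithms

On step 2 the bound $km/2$ is all that we need, so in this section $L\ge3$. The algorithm finds a few runs of similar short sessions and covers the rest of the timeline with as few sessions as the length limit allows.

### 4.1 Finding runs

An *$s$-run* is an interval cut into $s$ sessions of equal length, together with one summary assigned to all of them.

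**Lemma 1** *Let $s,g\ge1$. Suppose that we have at least $g$ disjoint intervals, each of length at least $s^{L-2}$, with mean density $f$. Then there are $g$ disjoint $s$-runs, each of length at most $s^{L-2}$, whose sessions have mean distance at most $fm/(L-1)$ from their summaries.*

*Proof* Keep the first $s^{L-2}$ time points of each interval. For $j=0,\ldots,L-2$, cut the kept parts into blocks of length $s^j$, and let $f_j$ be the mean density of these blocks. The $L-1$ numbers

$$f_0,\quad f_1-f_0,\quad\ldots,\quad f_{L-2}-f_{L-3}$$

sum to $f_{L-2}\le f$. Hence one of them is at most $f/(L-1)$.

If it is $f_j-f_{j-1}$, turn every block $B$ of length $s^j$ into an $s$-run with summary $\pi(B)$. The projection of each session is contained in its summary, so the mean distance is $(f_j-f_{j-1})m$. If it is $f_0$, turn every block of length $s$ into an $s$-run with the empty summary. The mean distance is then $f_0m$. In both cases there are at least $g$ runs, and we keep the $g$ cheapest. □

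### 4.2 Completing the segmentation

**Algorithm 1:** Scales$(H,k,h,R,L)$

1. Set $g=\max\{h-1,1\}$, $k_0=\max\{\lceil n/R\rceil,h\}$ and $s=\lfloor(k-k_0)/g\rfloor-1$.
2. Let $\mathcal S$ and $\mathcal S_0$ be even segmentations with $k$ and $k_0$ sessions. Let $F$ and $F_0$ be their mean densities, and set $f=\min\{F,F_0\}$.
3. If $s\le0$, return $\mathcal S$ with the better of the summaries $\emptyset$ and $U$.
4. If $f\ge1-1/L$, return $\mathcal S$ with the summary $U$.
5. Apply Lemma 1 to whichever of $\mathcal S$ and $\mathcal S_0$ has mean density $f$.
6. Cut the $g$ runs out of the sessions of $\mathcal S_0$. Take as sessions the remaining pieces and the sessions of the runs. Split sessions arbitrarily until there are $k$.
7. Return these sessions with the summaries of the runs. If $h\ge2$, add whichever of $\emptyset$ and $U$ is better for $\mathcal S_0$.

**Proposition 4** *Let $L\ge3$ and $\lfloor n/k\rfloor\ge(2r)^{L-2}$. Then* Scales *returns a feasible solution in $O(L(n+\ell)+m)$ time. Its score is at most $\sigma(L,\theta)km+9hm$ if $h\ge2$, and at most $(1/L+\theta)km+9m$ if $h=1$.*

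*Proof* We have $n/R\le k_0\le k$, so $\mathcal S$ and $\mathcal S_0$ respect the length limit. We also have $k_0\le\theta k+h$.

If $s\le0$, then $k<k_0+2g\le\theta k+3h$, and the score is at most $km/2\le\theta km/2+2hm$. If we stop at line 4, the score is $(1-F)km\le km/L$. Both claims hold in these cases.

Otherwise $1\le s\le k/g\le2r$, so Lemma 1 applies. A run has length at most $\lfloor n/k\rfloor$, and so it meets at most two sessions of $\mathcal S_0$. Removing the runs leaves at most $k_0+g$ pieces, of which at least $k_0-2g$ are whole sessions of $\mathcal S_0$. Since

$$k-k_0-2g<gs\le k-k_0-g,$$

there are at most $k$ sessions before the splitting. Call a session *intact* if it is a session of a run or a whole session of $\mathcal S_0$. More than $k-4g$ sessions are intact before the splitting. Fewer than $4g$ splits are needed, and each spoils at most one intact session. Thus fewer than $8g$ of the final sessions are not intact, and they cost at most $8hm$ in total. All sessions respect the length limit.

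The intact sessions of the runs cost at most $(k-k_0)fm/(L-1)$. If $h=1$, the other intact sessions cost at most $k_0m\le\theta km+m$. As $f<1-1/L$, this proves the claim for $h=1$.

If $h\ge2$, the other intact sessions cost at most $k_0m\min\{F_0,1-F_0\}\le k_0m\min\{1/2,1-f\}$. Writing $\theta_0=k_0/k$, the score is at most

$$km\left[\theta_0\min\{1/2,\,1-f\}+(1-\theta_0)\frac f{L-1}\right]+8hm .$$

As a function of $f$, the bracket is nondecreasing on $[0,1/2]$ and affine on $[1/2,1-1/L]$. Its values at $1/2$ and $1-1/L$ are the two terms of $\sigma(L,\theta_0)$. The function $\sigma(L,\cdot)$ is nondecreasing with slope at most $1/2$, so $\sigma(L,\theta_0)\le\sigma(L,\theta)+h/(2k)$. This proves the claim for $h\ge2$.

For the running time, one pass over the network with a marking array gives the densities of all blocks at one scale. The cheapest runs are found by linear-time selection. □

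## 5 Networks that resist summarization

### 5.1 Definition of auxiliary problem

A *random edge* is a random vector $x\in\{0,1\}^n$, which records the times at which an edge is present. For an interval $I$, put $x_I=\max_{t\in I}x_t$. For a list $\mathcal G$ of intervals, put

$$X_{\mathcal G}=\sum_{I\in\mathcal G}x_I,\qquad c(\mathcal G)=\mathbb E\min\{X_{\mathcal G},\,|\mathcal G|-X_{\mathcal G}\}.$$

Splitting a list into several lists cannot increase the total value of $c$.

Let $\bar p(k,h,R)$ be the minimum of $\sum_{\mathcal G}c(\mathcal G)$ over all feasible $k$-segmentations and all partitions of their sessions into at most $h$ groups $\mathcal G$. The best summary of a group is obtained by majority vote on each edge. Therefore, if $x$ is a uniformly chosen edge of a network $H$, then $p(H,k,h,R)=m\,\bar p(k,h,R)$.

The next lemma lets us work with an arbitrary distribution of $x$.

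**Lemma 2** *Let $n\ge2$, $0<\eta\le1$ and $m\ge\eta^{-4}\ln n$. Let the edges of $H$ be $m$ independent copies of a random edge $x$. With probability at least $1-n^{-4}$, for all $k,h,R$,*

$$p(H,k,h,R)\ge m\bigl(\bar p(k,h,R)-2\eta k\bigr).$$

*Proof* Let $\hat c$ be the function $c$ for a uniformly chosen edge of $H$, and put $a=\lceil\eta^{-2}\rceil$. For a list $\mathcal T$ of $a$ intervals, $\hat c(\mathcal T)/a$ is an average of $m$ independent variables in $[0,1/2]$. By Hoeffding's inequality,

$$\hat c(\mathcal T)/a\ge c(\mathcal T)/a-\eta \tag{1}$$

fails with probability at most $\exp(-8m\eta^2)\le n^{-8/\eta^2}$. There are at most $n^{2a}\le n^{4/\eta^2}$ such lists. So (1) holds for all of them with probability at least $1-n^{-4}$.

Assume this event, and take any nonempty group $\mathcal G$. Draw $\mathcal T$ from $\mathcal G$ uniformly with replacement. For every fixed vector $x$,

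$$\mathbb E_{\mathcal T}\bigl|X_{\mathcal T}/a-X_{\mathcal G}/|\mathcal G|\bigr|\le\frac1{2\sqrt a}\le\frac\eta2 .$$

The function $\min\{y,1-y\}$ is 1-Lipschitz. Hence $\mathbb E_{\mathcal T}\,c(\mathcal T)/a$ is within $\eta/2$ of $c(\mathcal G)/|\mathcal G|$, and the same holds for $\hat c$. Averaging (1) gives $\hat c(\mathcal G)\ge c(\mathcal G)-2\eta|\mathcal G|$. Summing over the groups proves the lemma. □

### 5.2 Cascades

Fix an integer $b\ge2$ and numbers $1=q_0>q_1>\cdots>q_{L-1}>0$. The whole timeline is the only block of level 0. For $j=1,\ldots,L-1$, cut the timeline from the left into *blocks of level $j$*, of length $b^{L-j}$. The last block may be shorter.

Each block of level $j\ge1$ tosses an independent coin that succeeds with probability $q_j/q_{j-1}$. The block of level 0 is *alive*. Any other block is alive if its parent is alive and its own coin succeeds, which has probability $q_j$. The *cascade* is the random edge that is present exactly in the alive blocks of level $L-1$.

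The *level* of an interval $I$ is the largest level of a block containing it. Write $u(I)=\Pr[x_I=1]$. If $I$ has level $j\ge1$, then $q_{L-1}\le u(I)\le q_j$, and we define its *price* to be

$$w(I)=\min\{u(I),\,q_{j-1}-u(I)\}\ \ge\ \min\{q_{L-1},\,q_{j-1}-q_j\}. \tag{2}$$

Intervals of level 0 have price zero.

**Lemma 3** *Take at most $k$ disjoint intervals, partitioned into at most $h$ groups. At most $n/b^{L-1}$ of the intervals have level 0, and for the cascade,*

$$\sum_{\mathcal G}c(\mathcal G)\ge\sum_Iw(I)-\tfrac12\sqrt{bhkL}.$$

*Proof* An interval of level 0 crosses a boundary between two blocks of level 1. There are at most $n/b^{L-1}$ such boundaries, which gives the first claim.

Similarly, a block of level $j\ge1$ contains at most $b$ of the intervals of level $j$. Indeed, if $j<L-1$, each of them crosses a boundary between children of the block. If $j=L-1$, the block has at most $b$ time points.

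Split the groups by level, and consider a resulting group $\mathcal G$ of level $j\ge1$. Condition on all coins of levels less than $j$. Then $X_{\mathcal G}$ is a sum of independent contributions, one for each block of level $j$. A block containing $s\le b$ members of $\mathcal G$ contributes variance at most $s^2/4\le bs/4$. So, if $\mu$ is the conditional mean of $X_{\mathcal G}$, we have $\mathbb E|X_{\mathcal G}-\mu|\le\frac12\sqrt{b|\mathcal G|}$.

Write $\mu=\sum_{I\in\mathcal G}\mu_I$, where $\mu_I$ is the conditional mean of $x_I$. If the block of level $j-1$ containing $I$ is alive, then $\mu_I=u(I)/q_{j-1}$. Otherwise $\mu_I=0$. Consequently $\mathbb E\min\{\mu_I,1-\mu_I\}=w(I)$, and

$$c(\mathcal G)\ge\mathbb E\min\{\mu,|\mathcal G|-\mu\}-\tfrac12\sqrt{b|\mathcal G|}\ge\sum_{I\in\mathcal G}w(I)-\tfrac12\sqrt{b|\mathcal G|}.$$

There are at most $hL$ groups, of total size at most $k$. The Cauchy–Schwarz inequality completes the proof. □

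### 5.3 The staircase

*Proof of Proposition 1* Choose $0<\delta<1/4$ with $4\delta+\sqrt{\delta L}\le\epsilon$, and take $K$ large in terms of $\delta$ and $L$.

For $L=2$, the upper bound is $km/2$. For $L\ge3$ it follows from Proposition 4, because $h/k\le K^{-2}$ and $\sigma(L,\theta)\ge1/L$.

For the lower bound, use a cascade with $b=\lfloor\delta r\rfloor\ge\delta r/2$. In any segmentation, the number of sessions of level 0 is at most

$$n/b^{L-1}\le(2/\delta)^{L-1}k/K\le\delta k .$$

The error term in Lemma 3 is at most $\frac k2\sqrt{\delta L}$. We give one cascade for each term of $\sigma$.

First take $q_j=1-j/L$. By (2), every session of positive level has price at least $1/L$. The total price is therefore at least $(1/L-\delta)k$. This suffices for $L=2$, where the two terms of $\sigma$ coincide.

For $L\ge3$, take $q_j=(L-j)/(2(L-1))$ for $j\ge1$, so that $q_1=1/2$. By (2), every session of positive level has price at least $1/(2(L-1))$.

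Call a session *long* if its length is at least $\delta n/k$. The other sessions cover at most $\delta n$ time points, so there are at least $(1-\delta)n/R=(1-\delta)\theta k$ long sessions. Blocks of level 2 have length at most $r^{L-2}\le n/(kK)$. Hence a long session meets at least $\delta K>1$ of them, and has level 0 or 1.

Suppose that a long session $I$ has level 1, and choose one of its time points in each block of level 2 that it meets. Given that its block of level 1 is alive, the edge is present at these points independently, each time with probability $q_{L-1}/q_1=1/(L-1)$. Since $u(I)\le1/2$, we get

$$w(I)=u(I)\ge\tfrac12\bigl(1-\exp(-\delta K/(L-1))\bigr)\ge\tfrac12-\delta .$$

Allowing for the at most $\delta k$ sessions of level 0, the total price is at least

$$\left(\frac\theta2+\frac{1-\theta}{2(L-1)}-2\delta\right)k .$$

By Lemma 3, one of the two cascades has $\bar p(k,h,R)\ge(\sigma(L,\theta)-2\delta-\frac12\sqrt{\delta L})k$. Lemma 2 with $\eta=\delta$ turns it into a network whose optimal score is at least $(\sigma(L,\theta)-\epsilon)km$. □

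## 6 Perfect summaries

We now prove Proposition 2. Throughout this section, $g=h-2$ and $\alpha=g/(m-1)\le1$.

### 6.1 Long networks have perfect summaries

We arrange the timeline in a tree and look for many leaves whose paths branch only at nodes with a few nested projections. These projections become the summaries.

*Proof of the upper bound* Let $n\ge6^{m+1}(h+1)^mk^{1/\alpha}$, and recall that $k\ge h\ge3$.

*Step (i): The tree.* Nodes are intervals, possibly empty, and the root is the timeline. An empty node is a leaf and has *rank* $-1$. A nonempty node $v$ has rank $|\pi(v)|$.

Scan a nonempty node $v$ from the left. Close a *piece* as soon as it is nonempty and has projection $\pi(v)$. This writes

$$v=v_1t_1\,v_2t_2\cdots v_at_a\,v_{a+1},\qquad a\ge1,$$

where each $t_j$ is a single time point, each $v_jt_j$ is a piece, and $v_{a+1}$ is the remainder. The children of $v$ are $v_1,\ldots,v_{a+1}$. They all have smaller rank than $v$. By induction, a node has one more leaf than it has time points, so the tree has $n+1$ leaves.

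For a leaf $z$ and $-1\le i\le m$, let $z_i$ be the highest node of rank at most $i$ on the path to $z$. Thus $z_m$ is the root, $z_{-1}=z$, and $z_{i-1}$ determines $z_i$.

At each rank $i\ge0$, we give $z$ one of six *types*. If $z_i$ has rank less than $i$, then $z_{i-1}=z_i$, and this is the first type. Otherwise $z_{i-1}$ is the $j$th of the $a+1$ children of $z_i$. The other five types are:

- $j=1$;
- $j=a>1$;
- $j=a+1$;
- $1<j<a$ with $j$ even;
- $1<j<a$ with $j$ odd.

Choose a set $Z$ of at least $n/6^{m+1}$ leaves that agree in type at every rank. Call a rank *active* if its type is one of the last two. If $i$ is not active, then within $Z$ the node $z_i$ determines $z_{i-1}$.

*Step (ii): Choosing the summaries.* Let $z$ be uniform in $Z$, and write $\operatorname{Ent}$ for Shannon entropy. For a set $J$ of ranks, let $Y_J$ list the projections $\pi(z_i)$ at the active ranks $i\in J$. These projections are nested, so $Y_J$ takes at most $(|J|+1)^m$ values. Put

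$$e_i(J)=\operatorname{Ent}(z_{i-1}\mid z_i,Y_J).$$

If $|J|=h$, the chain rule gives

$$\sum_{i=0}^me_i(J)=\operatorname{Ent}(z\mid Y_J)\ge\log|Z|-m\log(h+1)\ge\frac{\log k}\alpha . \tag{3}$$

Now let $J$ consist of $m-1$, $m$, and a uniformly random $g$-subset of $\{0,\ldots,m-2\}$. We claim that, for every $i$,

$$\mathbb E\bigl[\mathbf 1_{i\in J}\,e_i(J)\bigr]\ge\alpha\,\mathbb E\bigl[e_i(J)\bigr]. \tag{4}$$

This is immediate if $i\ge m-1$ or $\alpha=1$. Otherwise $\Pr[i\in J]=\alpha$. We have $e_i(J)=e_i(J\setminus\{i\})$, because $z_i$ determines $\pi(z_i)$. Also, enlarging $J$ cannot increase $e_i(J)$. Given $i\in J$, the rest of the random part of $J$ is a uniform $(g-1)$-subset of $\{0,\ldots,m-2\}\setminus\{i\}$. Given $i\notin J$, it is a uniform $g$-subset of the same set. We can couple the two so that the second contains the first. Hence $\mathbb E[e_i(J)\mid i\in J]\ge\mathbb E[e_i(J)\mid i\notin J]$, which proves (4).

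By (3) and (4), some $J$ has $\sum_{i\in J}e_i(J)\ge\log k$. Let $A$ be the set of active ranks in this $J$. The inactive ranks contribute zero to the sum. So we can fix a value of $Y_J$ such that, for $z$ uniform in the set $Z'\subseteq Z$ of leaves with that value,

$$\sum_{i\in A}\operatorname{Ent}(z_{i-1}\mid z_i)\ge\log k . \tag{5}$$

Write $A=\{i_1<\cdots<i_s\}$, which is nonempty by (5). Let $S_1\subset\cdots\subset S_s$ be the corresponding projections, which are common to all leaves in $Z'$.

*Step (iii): Pruning.* Put $M_{-1}(z)=1$. For $i\ge0$ and a node $v$ that occurs as $z_i$, consider the distinct nodes $z_{i-1}$ with $z\in Z'$ and $z_i=v$. Define $M_i(v)$ as the sum of $M_{i-1}$ over these nodes if $i\in A$, and as the maximum otherwise.

For a probability vector $(p_j)$, concavity gives $\log\sum_jM_j\ge\sum_jp_j\log(M_j/p_j)$. Therefore

$$\mathbb E\log M_i(z_i)\ge\mathbb E\log M_{i-1}(z_{i-1})+\mathbf 1_{i\in A}\operatorname{Ent}(z_{i-1}\mid z_i).$$

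By (5), $M_m(\text{root})\ge k$. Keep only one maximizing choice at each maximum. We obtain a set $Z''\subseteq Z'$ of at least $k$ leaves, within which $z_i$ determines $z_{i-1}$ whenever $i\notin A$.

*Step (iv): Cutting a node.* Let $v=z_{i_j}$ for some $z\in Z''$. We claim that $v$ can be cut into sessions with projections in $\{S_1,\ldots,S_j\}$, such that the first and last have projection $S_j$, and the number of sessions is at least the number of leaves of $Z''$ below $v$.

Call a child of $v$ *used* if it has a leaf of $Z''$. Since $i_j$ is active, the indices of the used children lie strictly between $1$ and $a$ and have the same parity.

If $j=1$, each used child has exactly one leaf of $Z''$. Cut $v$ into its $a$ pieces and append the remainder to the last piece.

If $j>1$, the leaves of $Z''$ in a used child share the same node $z_{i_{j-1}}$. Cut each of these nodes by induction. Every stretch of $v$ before, between or after them contains a whole piece of $v$. It therefore has projection $S_j$, and we make it one session. This proves the claim.

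*Step (v): Obtaining exactly $k$ sessions.* All leaves of $Z''$ share the node $v=z_{i_s}$, so Step (iv) cuts $v$ into at least $k$ sessions. Their projections are nested, and so merging two adjacent sessions creates no new projection. We can thus obtain any number of sessions between $1$ and $k$.

If $i_s\le m-2$, then $s\le h-2$. Make the stretches before and after $v$ into separate sessions, if they are nonempty, and cut $v$ so that the total is $k$. At most $s+2\le h$ projections occur.

If $i_s\ge m-1$, cut $v$ into $k$ sessions and attach the outer stretches to the first and the last. These two sessions now have projection $S_s$ or $U$. If $i_s=m$, then $S_s=U$ and $s\le h$. If $i_s=m-1$, then $s\le h-1$. Again at most $h$ projections occur. □

### 6.2 Long networks without perfect summaries

*Proof of the lower bound* Fix $m$ and $h$, let $k\to\infty$, and put

$$s=\left\lfloor\frac{g\,k^{1/g}}{2(m-1)}\right\rfloor .$$

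Set aside two edges $e',e''$, and let $U'$ consist of the other $m-2$. For $S\subseteq U'$ we define a network $W(S)$.

The network $W(\emptyset)$ consists of $s$ empty time points, which we call its *separators*. For $S\ne\emptyset$, take $s$ copies of $W(S\setminus\{e\})$ for each $e\in S$. Put a separator with edge set $S$ before, between and after these copies. In both cases $W(S)$ has at most $s(|S|+1)$ separators of its own. Its length is at least $|S|!\,s^{|S|+1}$.

Let $H$ be $\{e'\}$, followed by $W(U')$, followed by $\{e''\}$. Suppose that $H$ has a perfect solution. Only the first session contains $e'$, and only the last contains $e''$. The other $k-2$ sessions lie inside $W(U')$, and their projections form a family $\mathcal C$ of at most $g$ sets.

Let $Q(S)$ be the largest number of sessions contained in one copy of $W(S)$. A session that lies in such a copy and contains one of its separators has projection $S$. If $S\notin\mathcal C$, there is no such session. The sessions inside the copy are consecutive, so they then all lie between the same two separators. This gives

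$$Q(S)\le\max\{Q(T):T\in\mathcal C,\ T\subseteq S\},$$

where an empty maximum is zero. For $S\in\mathcal C$, we have

$$Q(S)\le s(|S|+1)+s\sum_{e\in S}Q(S\setminus\{e\}).$$

By induction, $Q(S)=O(s^j)$, where $j$ is the largest size of a chain of members of $\mathcal C$ contained in $S$. The implied constants depend only on $m$. Thus $Q(U')=O(s^{g-1})$, unless $\mathcal C$ is a chain $S_1\subset\cdots\subset S_g$.

In that case put $\Delta_1=|S_1|+1$, and $\Delta_j=|S_j\setminus S_{j-1}|$ for $j\ge2$. Then $Q(S_1)\le s\Delta_1$. Only $\Delta_j$ of the sets $S_j\setminus\{e\}$ contain $S_{j-1}$, so

$$Q(S_j)\le s\Delta_jQ(S_{j-1})+O(s^{j-1}).$$

Since $\sum_j\Delta_j\le m-1$, the AM–GM inequality shows that, in both cases,

$$k-2\le Q(U')\le\left(\frac{s(m-1)}g\right)^g+O(s^{g-1})\le\frac k2+o(k).$$

This is impossible for large $k$. Hence $N(m,k,h)$ exceeds the length of $H$; if that length is below $k$, this holds by definition.

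Finally, use $(m-2)!\ge\bigl((m-1)/(2\mathrm e)\bigr)^{m-1}$, together with $s\ge gk^{1/g}/(3(m-1))$ and $g\ge h/3$. We obtain

$$N(m,k,h)\ge(m-2)!\,s^{m-1}\ge\bigl(hk^{1/g}/50\bigr)^{m-1}.\qquad\square$$

## 7 Concluding remarks

Summarization by unions finds recurrence in every sufficiently long network. On step $L$, with unrestricted sessions, a score of about $km/L$ is available whatever the data, so such a score is not by itself evidence of recurring behavior. Limiting session length raises this baseline only when $\theta>1/L$, at least for $h\ge2$. When $\theta$ is fixed and $h\ge2$, the baseline tends to $\theta km/2$ as $L$ grows.

Three cases remain open. Proposition 1 does not describe the transition between two steps, where $n/k$ is within a constant factor of a power of $r$. It also does not give the exact value for $h=1$ when $\theta$ is bounded away from zero. Finally, on steps $2\le L\le7$, the best polynomial-time guarantee for networks with a perfect solution is only located between $km/8$ and $km/L$, under the assumption of Proposition 3.

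## Appendix: Proof of hardness

*Proof of Proposition 3* Put $\beta=\min\{1/L,1/8\}$. Choose a rational $0<\delta<1/8$ with $7\delta+\sqrt{\delta L}<\epsilon$, and set

$$D=\lceil2\lambda/\delta^2\rceil,\qquad\gamma=\delta/(5D^2).$$

We reduce from Gap-DkS$_\gamma$. We may assume that $\nu$ exceeds any fixed constant.

If the graph has fewer than $\tau$ links, we answer no. Otherwise some $\kappa$ vertices induce at least $\min\{\tau,\lfloor\kappa/2\rfloor\}$ links, so a no-instance satisfies $\kappa\le3\gamma\tau$. If this inequality fails, we answer yes. From now on we assume that it holds.

*Step (i): The construction.* Put

$$T=\nu^4,\qquad h=\kappa+1,\qquad k=\tau(T+1)+1,\qquad n=\lceil kr^{L-3/2}\rceil,\qquad m=\lceil\ln^2n\rceil,$$

where $r=k/h$. Since $h\le6\gamma\tau\le\tau$, we have $r\ge T$. All these numbers are polynomial in $\nu$. For large $\nu$ they are on step $L$ with margin $K$.

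We define a random edge. Each vertex $v$ gets an independent uniform sign $y_v\in\{-1,1\}$. At a *time point of $v$*, the edge is present exactly when $y_v=1$. For every link $uv$ we create a *burst* of $T$ time points, which belong alternately to $u$ and to $v$. Before, between and after the bursts we put a *separator*, a time point at which the edge is always present.

This uses at most $\nu^2T<n$ time points. We fill the rest of the timeline with a cascade that has $q_j=1-j/L$ and $b=\lfloor\delta r/\lambda\rfloor$. The network $H$ consists of $m$ independent copies of this random edge.

*Step (ii): A yes-instance gives $p(H,k,h)=0$.* Take $\tau$ links induced by $\kappa$ vertices, and cut their bursts into single time points. These $\tau T$ sessions have at most $\kappa$ distinct projections. Each of the remaining $\tau+1$ stretches contains a separator, and so has projection $U$. This is a perfect solution.

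For the remaining steps, take a no-instance, a $k$-segmentation, and a partition of its sessions into at most $\lambda h$ groups. At most $\nu^2\le\delta k$ sessions contain a separator, and we discard them. Every other session lies in the cascade or in a single burst. Split each group into its cascade sessions and its burst sessions.

*Step (iii): If $k_1$ sessions lie in the cascade, they contribute at least $k_1/L-\delta k-\frac k2\sqrt{\delta L}$.* We have $n/b^{L-1}=O(k/\sqrt r)$, which is at most $\delta k$ for large $\nu$. Every session of positive level has price at least $1/L$. The claim follows from Lemma 3, applied with $\lambda h$ groups.

*Step (iv): Most burst sessions lie in light bursts.* For an interval $I$ in a burst, write $y_I=2x_I-1$. For a group $\mathcal G$ of burst sessions, let $\phi$ be the majority of the signs $y_I$, with ties resolved as $1$. Then $\phi$ is a $\pm1$-valued function of the vertex signs, and

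$$c(\mathcal G)=\sum_{I\in\mathcal G}\Pr[\phi\ne y_I]=\sum_{I\in\mathcal G}\frac{1-\mathbb E[\phi y_I]}2 .$$

*Mark* a vertex $v$ if $|\mathbb E[\phi y_v]|>\delta$ for some group. Mark a link $uv$ if $|\mathbb E[\phi y_uy_v]|>\delta$ for some group. The functions $y_v$ and $y_uy_v$ are orthonormal. By Bessel's inequality, there are at most $\lambda h/\delta^2\le D\kappa$ marks in total.

A burst is *heavy* if its link is marked or both its endpoints are marked. Otherwise it is *light*. Averaging over $\kappa$-subsets shows that any set of at most $D\kappa$ vertices induces at most $2D^2\gamma\tau$ links. The number of heavy bursts is therefore at most

$$D\kappa+2D^2\gamma\tau\le5D^2\gamma\tau=\delta\tau .$$

They contain at most $\delta\tau T\le\delta k$ sessions.

*Step (v): If $k_2$ sessions lie in light bursts, they contribute at least $k_2/8-2\delta k$.* Consider the light burst of a link $uv$, with $v$ unmarked, and a session $I$ in it that contains a time point of $v$. If $I$ is a single time point, then $y_I=y_v$ and $\mathbb E[\phi y_I]\le\delta$. Otherwise

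$$y_I=\max\{y_u,y_v\}=\tfrac12(1+y_u+y_v-y_uy_v).$$

Both $v$ and $uv$ are unmarked, so

$$\mathbb E[\phi y_I]\le\tfrac12\mathbb E|1+y_u|+\delta=\tfrac12+\delta .$$

In either case $I$ contributes at least $1/4-\delta/2$.

Every other session in the burst is a single time point of $u$, and no two of these are adjacent. So, if the burst contains $s$ sessions, at least $(s-1)/2$ of them contain a time point of $v$. Together they contribute at least $s(1/8-\delta)-1$. Summing over at most $\nu^2\le\delta k$ bursts proves the claim.

*Step (vi): Conclusion.* We have $k_1+k_2\ge(1-2\delta)k$. Steps (iii) and (v) give

$$\bar p(k,\lambda h,n)\ge\bigl(\beta-5\delta-\tfrac12\sqrt{\delta L}\bigr)k .$$

For large $\nu$ we have $m\ge\delta^{-4}\ln n$. By Lemma 2 with $\eta=\delta$, a no-instance gives $p(H,k,\lambda h)>(\beta-\epsilon)km$ with probability at least $1-n^{-4}$. An algorithm that distinguishes the two cases of the proposition would therefore solve Gap-DkS$_\gamma$ in randomized polynomial time. □
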